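# The Upload–Download Capacity Region of Secure Submodel Aggregation in Large Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secure submodel aggregation lets each user of a federated network update part of a model while hiding which part. Known information-theoretic protocols shorten the upload, but every user must then download the masked updates of all the others. We determine how much download is necessary. We characterize the online upload and download rates of heterogeneous users asymptotically in the number of users, assuming a fixed number of submodels, a constant fraction of honest users, bounded download rates and no dropouts. The converse allows nonlinear protocols, any number of rounds and arbitrary correlated randomness. The region is attained in two rounds without a trusted dealer. In particular, if each user trains a fraction $p$ of the model and a fraction $\gamma$ of the users is honest, the optimal traffic per user tends to $\min\{1,p/\gamma\}$ times the model size. We also give a dropout-tolerant protocol for finite networks, and an $N^{3/2}$ lower bound on the traffic needed to shuffle $N$ long messages when all but $\sqrt N$ users may collude.**

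## I. Introduction

Secure aggregation (SA) allows a federated learning server to obtain the sum of the users' updates and nothing else [2], [3]. Submodel training allows weak devices to take part by updating only a fraction of the model [4], [5]. Sami and Güler [1] showed that combining the two can expose training data if the server learns which submodels each user selected. Their protocol, SESA, hides both the selections and the values. A user who trains a fraction $p_i$ of a model with $d$ parameters sends $O(p_id)$ symbols online.

This figure counts a broadcast once, at its sender. In SESA, user $i$ also receives $\sum_{j\ne i}p_jd$ symbols, which in a large network is many times the whole model. The index-hiding sparse protocols of [6], [7] use the same all-to-all broadcast. Alternatively, a user can pad its update with zeros and run ordinary SA, which needs no download but an upload of $d$ symbols. It has therefore remained unclear how much a small submodel can save once both directions are counted.

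Capacity results for SA [3], [8]–[10] concern full-length updates, where there is no selection to hide. Private submodel learning [11], [12] hides the selection by using several servers with limited collusion. In secure computation with correlated randomness, communication lower bounds are known for other functions [13], [14] and for non-interactive anonymous transmission by one sender [15]. Shuffling $N$ messages among $N$ parties is possible with online traffic of $O(N^2)$ messages [16]. We know of no earlier superlinear lower bound for that task that allows both interaction and arbitrary preprocessing.

We show that the tradeoff follows one rule. Any part of an update that is not padded to full length must be downloaded, collectively, by every other group of users that could be the honest group. In large networks nothing more is needed. Our contributions are the following.

- We prove an outer bound on the individual upload and download rates. It holds for all protocols with a fixed message schedule, with any number of rounds and any correlated randomness (Theorem 1).
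- We show that this bound is asymptotically the capacity region when the number of submodels is fixed, a constant fraction of users is honest, downloads are bounded and no user drops out (Theorem 2).
- For such networks with equal submodel sizes, we deduce that submodels reduce the traffic of SA exactly when the trained fraction of the model is below the honest fraction of the users (Corollary 1).
- We give a dropout-tolerant protocol for finite networks (Theorem 3). With the network parameters of [1], it matches the upload of SESA with about one hundredth of the download.
- For long messages and $T$ colluders, we show that shuffling costs $\Theta(N^2/(N-T))$ messages when $N-T\ge\sqrt N$, and at least $N^{3/2}$ messages otherwise (Theorem 4).

We keep the pattern of [1], in which selections are shared offline and updates are masked online. The code in Theorem 3 adapts the polynomial products used in private retrieval from coded storage [17] and in packed secure computation [18]. Reaching the exact region requires each user's own upload to serve as part of its download. The code that achieves this is inspired by the frequency windows of Shutty and Wootters [19]. Unlike theirs, it must hide the computed function from colluding nodes.

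## II. Problem Formulation

There are $N$ users and one server. Logarithms are to base $q$, and a set used as a subscript denotes the corresponding tuple.

**Submodel training.** The model consists of $K$ submodels, each of $L$ symbols from $\mathbb F_q$, and $d\triangleq KL$. User $i$ selects a set $\mathcal K_i\subseteq[K]$ of public size $K_i\ge1$. Let $p_i\triangleq K_i/K$. The selections are independent, and each submodel lies in $\mathcal K_i$ with probability $p_i$. This covers uniform selection and the shard-based rule of [1].

User $i$ computes values $W_i\in\mathbb F_q^{K_iL}$. Its update $\mathbf g_i\in\mathbb F_q^d$ holds $W_i$ in the selected submodels and zeros elsewhere. For the converse, the $W_i$ are uniform and independent. Our protocols work for all inputs and selections.

**Communication.** An offline phase leaves the server with a key $Z_0$ and user $i$ with a key $Z_i$, which includes $\mathcal K_i$ and all private randomness. The tuple $Z=(Z_0,\dots,Z_N)$ is independent of the $W_i$ and otherwise arbitrary.

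In round $t$, user $i$ sends the server $X_{i,t}$, a function of $Z_i$, $W_i$ and its earlier downloads. The server then sends user $i$ a message $Y_{i,t}$, a function of $Z_0$ and all uploads so far. The number of rounds and the message lengths are fixed in advance. Write $\Pi_i=(X_i,Y_i)$ for all messages on link $i$. The upload and download rates are
$$u_i\triangleq|X_i|/d,\qquad v_i\triangleq|Y_i|/d,$$
where $|\cdot|$ is the length in symbols.

Private messages between users are covered, since the server can relay them under one-time pads at the same cost. A broadcast is charged to each receiver. We do not count the offline phase or the delivery of the global model before training.

**Threat model.** All parties follow the protocol. The server may collude with any set $\mathcal T$ of at most $T\le N-2$ users, and $\mathcal H\triangleq[N]\setminus\mathcal T$. We write $h\triangleq N-T$.

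**Secure aggregation.** The server must recover $\mathbf g_{agg}=\sum_i\mathbf g_i$ with error probability at most $\delta$. For every $\mathcal T$ we also require
$$I\big(\mathcal K_{\mathcal H},W_{\mathcal H};\,Z_0,Z_{\mathcal T},\Pi_{[N]}\,\big|\,\mathbf g_{agg},\mathcal K_{\mathcal T},W_{\mathcal T}\big)\le\delta. \tag{1}$$
For $\delta=0$ this is the privacy notion of [1]. The *capacity region* $\mathcal C$ is the set of $(\mathbf u,\mathbf v)$ for which some sequence of protocols has $L\to\infty$, $\delta\to0$ and rates at most $(\mathbf u,\mathbf v)+o(1)$. We ask:

- *Which upload and download budgets allow secure submodel aggregation?*

To state the answer, suppose user $i$ sends a fraction $\lambda$ of its values in *short form*, without padding, and pads the rest. Its upload is $u=\lambda p_i+1-\lambda$, of which $\lambda p_i$ is in short form. Accordingly, for $u\ge p_i$ define
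$$\ell_i(u)\triangleq\frac{p_i\,(1-u)^+}{1-p_i}\in[0,p_i],$$
with $\ell_i\equiv0$ if $p_i=1$. Let $\mathcal R$ be the set of $(\mathbf u,\mathbf v)$ with $u_i\ge p_i$, $v_i\ge0$ and
$$\sum_{j\in\mathcal A}v_j\ \ge\ \sum_{i\notin\mathcal A}\ell_i(u_i)\qquad\text{for all }\mathcal A\subseteq[N],\ |\mathcal A|=h. \tag{2}$$
We will show that $\mathcal C$ approaches $\mathcal R$ in large networks.

## III. The Cost of Hiding the Selection

The lemmas in this section hold for any fixed joint law of the selections. Fix a sequence of protocols as above and a set $\mathcal A$ with $|\mathcal A|\ge h-1$. For $i\notin\mathcal A$, define
$$J_i\triangleq I(W_i;\Pi_{\mathcal A}\mid Z,W_{\mathcal A}).$$
This measures how much of user $i$'s data crosses the links of $\mathcal A$, as seen by an observer who knows every key. We show that this part is paid for by the download of $\mathcal A$. The remaining part could have been written to any submodel, so user $i$ pays for it at the full-model price.

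**Lemma 1.** $\sum_{i\notin\mathcal A}J_i\le\sum_{j\in\mathcal A}|Y_j|$. *Moreover,* $|X_i|\ge K_iL-o(L)$ *for every user* $i$.

*Proof.* The $W_i$ with $i\notin\mathcal A$ are independent given $(Z,W_{\mathcal A})$. Hence
$$\sum_{i\notin\mathcal A}J_i\le I(W_{[N]\setminus\mathcal A};\Pi_{\mathcal A}\mid Z,W_{\mathcal A})\le H(Y_{\mathcal A}),$$
where the last step holds because $(Z,W_{\mathcal A},Y_{\mathcal A})$ determines $\Pi_{\mathcal A}$.

Given $Z$ and all other inputs, $X_i$ determines the server's output, and therefore determines $W_i$ with error probability at most $\delta$. Fano's inequality gives the second claim. ∎

Now fix $i\notin\mathcal A$. Take $\mathcal H=\mathcal A\cup\{i\}$ and let $\mathcal T$ be its complement, so $|\mathcal T|\le T$. Put
$$S\triangleq\sum_{j\in\mathcal H}\mathbf g_j,\qquad Z_*\triangleq(Z_0,Z_{\mathcal T}),\qquad O\triangleq(\Pi_{\mathcal A},Z_*).$$

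**Lemma 2.** $|X_i|\ge J_i+H(S\mid O)-o(L)$.

*Proof.* Let $\Omega=(Z_{\mathcal H},W_{\mathcal H})$. Given $Z_*$, the variables $\Omega$ and $W_{\mathcal T}$ are independent. Moreover, $\Pi_{\mathcal H}$ is then the transcript of a deterministic two-party protocol: one party holds $\Omega$, and the other holds $W_{\mathcal T}$ and simulates the server and $\mathcal T$. By the rectangle property of transcripts, $\Omega$ and $W_{\mathcal T}$ remain independent given $Z_*$ and any prefix of $\Pi_{\mathcal H}$.

Each download is a function of $W_{\mathcal T}$, $Z_*$ and the preceding prefix, so it adds no information about $\Omega$. Thus
$$
\begin{aligned}
I(\Omega;\Pi_{\mathcal H}\mid Z_*)&=\sum_tH(X_{\mathcal H,t}\mid\Pi_{\mathcal H,<t},Z_*)\\
&\le|X_i|+\sum_tH(X_{\mathcal A,t}\mid\Pi_{\mathcal A,<t},Z_*)\\
&\le|X_i|+I(Z_{\mathcal H},W_{\mathcal A};\Pi_{\mathcal A}\mid Z_*).
\end{aligned}
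$$
The last step uses the chain rule and the fact that $(Z_{\mathcal A},W_{\mathcal A},\Pi_{\mathcal A,<t})$ determines $X_{\mathcal A,t}$. On the other hand,
$$I(\Omega;\Pi_{\mathcal H}\mid Z_*)=I(Z_{\mathcal H},W_{\mathcal A};\Pi_{\mathcal A}\mid Z_*)+J_i+I(\Omega;\Pi_i\mid O).$$
Since $S$ is a function of $\Omega$, the two displays give
$$|X_i|\ge J_i+H(S\mid O)-H(S\mid\Pi_{\mathcal H},Z_*).$$
By the conditional independence above, the last entropy equals $H(S\mid\Pi_{\mathcal H},Z_*,W_{\mathcal T})$. These variables determine the server's output and $\mathbf g_{\mathcal T}$, so this entropy is $o(L)$ by Fano's inequality. ∎

The next lemma is the only one that uses privacy. We need the continuity of conditional entropy [20]. If two laws of a pair $(U,V)$ are within total variation distance $\varepsilon$, and $U$ takes at most $n$ values, then the two values of $H(U\mid V)$ differ by at most
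$$2\varepsilon\log n+(1+\varepsilon)\,H_b\!\big(\varepsilon/(1+\varepsilon)\big), \tag{3}$$
where $H_b$ is the binary entropy function.

Let $\mathcal V\triangleq\bigcup_{j\in\mathcal H}\mathcal K_j$ and $\Theta\triangleq(\mathcal V,\mathcal K_{\mathcal T})$. Define $\pi(\theta)\triangleq\max_k\Pr[k\in\mathcal K_i\mid\Theta=\theta]$.

**Lemma 3.**
$$K_iL-J_i\le\sum_\theta\Pr[\Theta=\theta]\,\min\big\{K_iL,\ \pi(\theta)H(S\mid O,\Theta=\theta)\big\}+o(L).$$

*Proof.* Given all selections, $S$ is uniform on the vectors supported in $\mathcal V$. Hence $I(\mathcal K_i;S\mid\Theta)=0$. Also, $W_{\mathcal T}$ is independent of $(S,\mathcal K_{[N]})$, and $\mathcal V$ is a function of $\mathcal K_{\mathcal H}$. Therefore (1) gives
$$I(\mathcal K_i;O\mid S,\Theta)\le I(\mathcal K_i;O\mid S,\Theta,W_{\mathcal T})\le I(\mathcal K_{\mathcal H};O\mid S,\mathcal K_{\mathcal T},W_{\mathcal T})\le\delta.$$
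So $I(\mathcal K_i;S,O\mid\Theta)\le\delta$. The pair $(\Theta,\mathcal K_i)$ has a fixed law on a finite set. By Pinsker's inequality, for each of its possible values $(\theta,\mathcal B)$, the law of $(S,O)$ given $(\theta,\mathcal B)$ is within distance $o(1)$ of its law given $\theta$.

Let $S_k$ be submodel $k$ of $S$. Given $(Z,W_{\mathcal A})$, the variables $W_i$ and $S$ determine each other, and $S_k$ is known for $k\notin\mathcal K_i$. Also, $(O,\Theta,\mathcal K_i)$ is a function of $(\Pi_{\mathcal A},Z)$. Hence
$$
\begin{aligned}
K_iL-J_i&=H(S\mid\Pi_{\mathcal A},Z,W_{\mathcal A})\\
&\le\sum_{\theta,\mathcal B}\Pr[\theta,\mathcal B]\sum_{k\in\mathcal B}H(S_k\mid S_{<k},O,\Theta=\theta,\mathcal K_i=\mathcal B)\\
&\le\sum_\theta\Pr[\theta]\sum_k\Pr[k\in\mathcal K_i\mid\theta]\,H(S_k\mid S_{<k},O,\Theta=\theta)+o(L),
\end{aligned}
$$
where the last step uses (3). The inner sum is at most $K_iL$. By the chain rule, as in the proof of Shearer's lemma, it is also at most $\pi(\theta)H(S\mid O,\Theta=\theta)$. ∎

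## IV. Coded Submodel Aggregation

We now describe a two-round protocol in which each user downloads only a coded piece of the masked updates. It allows up to $D$ dropouts over the two rounds. We may work over any finite extension $\mathbb F$ of $\mathbb F_q$, since grouping symbols preserves sums and rates. Independent repetition makes $L$ arbitrarily large.

**Splitting the update.** User $i$ fixes a public set $\mathcal L_i\subseteq[L]$ of positions. Let $\mathbf w_i$ list the entries of its $K_i$ selected submodels at these positions. Let $\mathbf w_i'$ list the entries of all $K$ submodels of $\mathbf g_i$ at the other positions. Then
$$\mathbf g_i=\mathbf P_i\mathbf w_i+\mathbf E_i\mathbf w_i',$$
where the placement matrix $\mathbf P_i$ depends on $\mathcal K_i$ and $\mathbf E_i$ is public. Below, $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$ and $\mathbf x_i$ has the length of $\mathbf w_i$.

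**Aggregation codes.** Fix public matrices $\mathbf C_1,\dots,\mathbf C_N$, a linear space $\mathcal Y$ of tuples $\mathbf y=(\mathbf y_1,\dots,\mathbf y_N)$, and a linear map $\mathrm{Dec}:\mathcal Y\to\mathbb F^d$. A tuple of matrices $(\mathbf M_j)_j$ *realizes* $\mathbf P_i$ if, for every $\mathbf x$, the tuple $(\mathbf M_j\mathbf C_j\mathbf x)_j$ lies in $\mathcal Y$ and decodes to $\mathbf P_i\mathbf x_i$. These data form an *aggregation code* if the following hold whenever $|\mathcal T|\le T$.

- **(C1)** Every vector of $\mathbb F^d$ equals $\mathrm{Dec}(\mathbf y)$ for some $\mathbf y\in\mathcal Y$ with $\mathbf y_{\mathcal T}=0$.
- **(C2)** For every $i$, each possible $\mathbf P_i$ is realized by a tuple with $\mathbf M_{\mathcal T}=0$.
- **(C3)** Any $N-D$ components of $\mathbf y\in\mathcal Y$ determine $\mathbf y$.

**Offline.** User $i$ draws uniform pads $\mathbf r_i,\mathbf r_i'$ and a uniform tuple $(\mathbf M_{ij})_j$ among those realizing $\mathbf P_i$. It also draws $\mathbf z_i=(\mathbf z_{ij})_j\in\mathcal Y$ uniformly subject to
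$$\mathrm{Dec}(\mathbf z_i)=-\mathbf P_i\mathbf r_i-\mathbf E_i\mathbf r_i'.$$
It sends $(\mathbf M_{ij},\mathbf z_{ij})$ privately to user $j$.

**Online.** User $i$ uploads $\mathbf x_i=\mathbf w_i+\mathbf r_i$ and $\mathbf x_i'=\mathbf w_i'+\mathbf r_i'$. The server announces the set $\mathcal U$ of users it heard from, which has vanishing rate, and puts $\mathbf x_i=0$ for $i\notin\mathcal U$. It sends user $j$ those entries of $\mathbf C_j\mathbf x$ that are not entries of $\mathbf x_j$. User $j$ replies with
$$\mathbf y_j=\sum_{i\in\mathcal U}(\mathbf M_{ij}\mathbf C_j\mathbf x+\mathbf z_{ij}).$$
By (C3), the server recovers $\mathbf y$. It outputs
$$\mathrm{Dec}(\mathbf y)+\sum_{i\in\mathcal U}\mathbf E_i\mathbf x_i'=\sum_{i\in\mathcal U}\mathbf g_i. \tag{4}$$

**Lemma 4.** *Fix the inputs, the selections and $\mathcal U$. The law of the joint view of the server and $\mathcal T$ depends on the honest inputs and selections only through the sum in (4). This holds even if the messages of dropped users are added to the view.*

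*Proof.* Let $i$ be honest. By (C2), the tuples realizing $\mathbf P_i$ form a coset of a fixed linear space, with a representative that vanishes on $\mathcal T$. So the law of $(\mathbf M_{ij})_{j\in\mathcal T}$ does not depend on $\mathcal K_i$. Likewise, by (C1), the law of $(\mathbf z_{ij})_{j\in\mathcal T}$ does not depend on $(\mathcal K_i,\mathbf r_i,\mathbf r_i')$. Hence $(\mathbf x_i,\mathbf x_i')$ is uniform and independent of these shares. Different users draw their randomness independently, so the law of the view before the replies does not depend on the honest data.

If $\mathcal U\subseteq\mathcal T$, the adversary can compute $\mathbf y$ itself. Otherwise, take an honest $i\in\mathcal U$. Condition on $(\mathbf z_{ij})_{j\in\mathcal T}$ and on all randomness other than $\mathbf z_i$. Then $\mathbf z_i$, and hence $\mathbf y$, is uniform on a coset of
$$\{\mathbf y'\in\mathcal Y:\ \mathbf y'_{\mathcal T}=0,\ \mathrm{Dec}(\mathbf y')=0\}.$$
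The coset of $\mathbf y$ is specified by $\mathbf y_{\mathcal T}$ and $\mathrm{Dec}(\mathbf y)$. The earlier view determines the first, and together with the sum in (4) it determines the second. ∎

**Aligning the replies.** To meet (2), we will encode $\mathbf x$ with a systematic Reed–Solomon code, so that each user already holds some code symbols. Evaluating a linear function of a codeword ordinarily costs one reply symbol per code symbol used, which would cancel the saving in upload. The next lemma lets $s$ codewords share $B$ reply symbols per position. Each codeword uses its own assignment of evaluation points, and the decoding matrices do not depend on which users are honest.

**Lemma 5.** *Let $P$ be a prime, and let $\mathbb F$ contain a primitive $P$-th root of unity $\zeta$. Let $\kappa,\sigma\ge1$ be integers with $\kappa+3\sigma\le P$. Put $R=\lceil2P/\sigma\rceil$ and $B=\lceil\kappa/\sigma\rceil$, and let $s\ge2$ satisfy $R^s\le P$.*

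*Then there are injections $\alpha_1,\dots,\alpha_s:\mathbb Z_P\to\mathbb F$ and matrices $\mathbf G_\xi\in\mathbb F^{s\times B}$, $\xi\in\mathbb Z_P$, with the following property. For every $\mathcal P\subseteq\mathbb Z_P$ of size $\kappa+3\sigma$, every $l\in[s]$ and every linear functional $\Gamma$ on polynomials of degree less than $\kappa$, there are $\boldsymbol\mu_\xi\in\mathbb F^B$ such that*
$$\sum_{\xi\in\mathcal P}\mathbf G_\xi\boldsymbol\mu_\xi\,f(\alpha_l(\xi))=\Gamma(f)\,\mathbf e_l\qquad\text{whenever }\deg f<\kappa. \tag{5}$$
*Here $\mathbf e_l$ is the $l$-th unit vector.*

*Proof.* We first show that for any intervals $I_1,\dots,I_s\subseteq[0,P)$ of length $\sigma$, some integer $r$ has $(rR^{l-1}\bmod P)\in I_l$ for all $l$. Since $\sigma\ge2P/R$, each $I_l$ contains $[c_lP/R,(c_l+1)P/R)$ for some digit $c_l\in\{0,\dots,R-1\}$. The reals in $[0,1)$ whose first $s$ base-$R$ digits are $c_1,\dots,c_s$ form a half-open interval of length $R^{-s}\ge1/P$. It contains some $r/P$, and this $r$ works.

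We have $(B+2)\sigma\le P$. So for $l'\in[s]$ and $b\in[B]$ we can choose $r_{l'b}$ such that
$$e(l,l',b)\triangleq(r_{l'b}R^{l-1}\bmod P)\in\begin{cases}[(b+1)\sigma,(b+2)\sigma),&l=l',\\ [0,\sigma),&l\ne l'.\end{cases}$$
Since $1<R<P$, the number $R$ is invertible modulo $P$. Define
$$\alpha_l(\xi)=\zeta^{\xi R^{1-l}},\qquad \mathbf G_\xi(l',b)=\zeta^{\xi r_{l'b}}.$$
Then $\mathbf G_\xi(l',b)=\alpha_l(\xi)^{e(l,l',b)}$ for every $l$.

Fix $\mathcal P$, $l$ and $\Gamma$, and let $w=\kappa+3\sigma$. For a polynomial $F$ in the variable $\alpha$, put
$$\Delta(F)=\sum_{\xi\in\mathcal P}\nu_\xi F(\alpha_l(\xi)),\qquad\nu_\xi=\prod_{\xi'\in\mathcal P\setminus\{\xi\}}\big(\alpha_l(\xi)-\alpha_l(\xi')\big)^{-1}.$$
By Lagrange interpolation, $\Delta$ vanishes on degrees below $w-1$, and $\Delta(\alpha^{w-1})=1$. The matrix $\big(\Delta(\alpha^{w-1-i+j})\big)_{0\le i,j<\kappa}$ is therefore triangular with unit diagonal. Hence some polynomial $F$ with exponents in $[3\sigma,w)$ satisfies $\Delta(Ff)=\Gamma(f)$ whenever $\deg f<\kappa$.

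Group the monomials of $F$ into the bands $[(b+2)\sigma,(b+3)\sigma)$, $b\in[B]$. This gives
$$F=\sum_b\alpha^{e(l,l,b)}\phi_b$$
for polynomials $\phi_b$ of degree less than $2\sigma$. Set $\boldsymbol\mu_\xi(b)=\nu_\xi\phi_b(\alpha_l(\xi))$. Entry $l'$ of the left side of (5) is then $\sum_b\Delta(\alpha^{e(l,l',b)}\phi_bf)$. For $l'=l$ this equals $\Delta(Ff)=\Gamma(f)$. For $l'\ne l$ every argument of $\Delta$ has degree at most $w-3$, so the entry is zero. ∎

## V. Theoretical Analysis

A scalar added to a vector is added to each coordinate.

**Theorem 1.** *(Outer bound) Let $(\mathbf u,\mathbf v)\in\mathcal C$. Then $u_i\ge p_i$ for all $i$. For every $\mathcal A$ with $|\mathcal A|\ge N-T-1$,*
$$\sum_{j\in\mathcal A}v_j\ge\sum_{i\notin\mathcal A}\ell_i(u_i+2\eta_{\mathcal A}),\qquad\eta_{\mathcal A}\triangleq K\prod_{j\in\mathcal A}(1-p_j). \tag{6}$$

*Proof.* The first claim follows from Lemma 1. For the second, assume $\eta_{\mathcal A}<1$, since otherwise the right side is zero. Fix $i\notin\mathcal A$ and let $\eta=\Pr[\mathcal V\ne[K]]$. A union bound gives $\eta\le\eta_{\mathcal A}$.

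The selections are independent, so $\pi(\theta)\le p_i/(1-\eta)$ for every $\theta$ with $\mathcal V=[K]$. Let $H_0\le d$ be the average of $H(S\mid O,\Theta=\theta)$ conditioned on $\mathcal V=[K]$. Lemma 3 gives
$$K_iL-J_i\le\eta K_iL+p_iH_0+o(L).$$
Also $H(S\mid O)\ge(1-\eta)H_0\ge H_0-\eta d$. Since $K_iL=p_id$, we obtain
$$H(S\mid O)\ge(1-2\eta)d-J_i/p_i-o(L).$$
Lemma 2 now yields
$$u_id\ge(1-2\eta)d-\frac{1-p_i}{p_i}J_i-o(L).$$
As $J_i\ge0$, this implies $J_i\ge\ell_i(u_i+2\eta_{\mathcal A})\,d-o(L)$. Sum over $i\notin\mathcal A$ and apply Lemma 1. ∎

**Theorem 2.** *(Capacity region) Fix $K$ and $\gamma,v_{\max},\varepsilon>0$. For all sufficiently large $N$, all $T$ with $N-T\ge\gamma N$, and all sizes $K_1,\dots,K_N$, the following hold in the absence of dropouts.*

1. *If $(\mathbf u,\mathbf v)\in\mathcal C$, then $(\mathbf u+\varepsilon,\mathbf v)\in\mathcal R$.*
2. *If $(\mathbf u,\mathbf v)\in\mathcal R$ and $v_j\le v_{\max}$ for all $j$, then $(\mathbf u+\varepsilon,\mathbf v+\varepsilon)\in\mathcal C$. These rates are achieved in two rounds, with $\delta=0$ and without a dealer.*

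*Proof.* Since $p_j\ge1/K$, every set of size $h$ has $\eta_{\mathcal A}\le Ke^{-\gamma N/K}$. Part 1 thus follows from Theorem 1. We prove part 2 by constructing an aggregation code with $D=0$.

*First round.* Let $m=\lceil2/\varepsilon\rceil$, $\lambda_i=\ell_i(u_i)/p_i$ and $m_i=\lfloor\lambda_im\rfloor$. Take $L=sm$, with $s$ chosen below, and divide the positions into $s$ blocks of $m$. Each block spans $d_0=Km$ model coordinates. Let $\mathcal L_i$ contain $m_i$ positions of every block. The first upload has rate
$$1-(1-p_i)m_i/m\le u_i+1/m. \tag{7}$$
The vector $\mathbf x_i$ has $\kappa_i=K_im_i\le\ell_i(u_i)d_0$ entries per block. Let $\kappa=\sum_i\kappa_i$. If $\kappa=0$, ordinary SA with pairwise masks achieves (7) with no download, so assume $\kappa\ge1$.

*Evaluation points.* Let $n_j=\kappa_j+\lceil v_jd_0\rceil+1$ and $n=\sum_jn_j$. By (2), every set $\mathcal A$ of $h$ users satisfies
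$$\sum_{j\in\mathcal A}n_j\ge\sum_{j\in\mathcal A}\kappa_j+d_0\sum_{i\notin\mathcal A}\ell_i(u_i)+h\ge\kappa+h. \tag{8}$$
By Bertrand's postulate, $(n,4n]$ contains two primes, and hence a prime $P$ not dividing $q$. Some extension $\mathbb F$ then contains a primitive $P$-th root of unity. Apply Lemma 5 with $\sigma=\lfloor h/3\rfloor$ and $s=\lfloor\log_RP\rfloor$. The condition $\kappa+3\sigma\le P$ follows from (8).

The numbers $n_j$ are bounded in terms of $K,v_{\max},\varepsilon$. So $N<P=O(N)$ and $\kappa=O(N)$, while $\sigma=\Omega(N)$. Thus $R$ and $B$ are bounded, and $s=\Omega(\log N)$.

*Download.* Give the users disjoint subsets of $\mathbb Z_P$ of sizes $n_j$, and mark $\kappa_j$ of the points of user $j$. For block $l$, let $f_l$ be the polynomial of degree less than $\kappa$ whose values $f_l(\alpha_l(\xi))$ at the marked points of each user $j$ are the block-$l$ entries of $\mathbf x_j$. Let $\mathbf C_j\mathbf x$ list $f_l(\alpha_l(\xi))$ for all $l$ and all points $\xi$ of user $j$. Only the values at unmarked points are downloaded, which has rate
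$$(\lceil v_jd_0\rceil+1)/d_0\le v_j+\varepsilon.$$

*Replies.* A reply contains a vector $\mathbf y_{c,\xi}\in\mathbb F^B$ for each $c\in[d_0]$ and each point $\xi$ of its sender. Let $\mathcal Y$ contain all such tuples. Coordinate $c$ of block $l$ of $\mathrm{Dec}(\mathbf y)$ is entry $l$ of $\sum_\xi\mathbf G_\xi\mathbf y_{c,\xi}$. The reply of user $j$ has rate $n_jB/s=O(1/\log N)$, which is at most $\varepsilon/2$ for large $N$. With (7), its total upload is at most $u_j+\varepsilon$.

*Code conditions.* Fix $\mathcal T$. By (8), the honest users own a set $\mathcal P$ of $\kappa+3\sigma$ points. Applying (5) with $f=1$ and $\Gamma(1)=1$ gives (C1).

Coordinate $c$ of block $l$ of $\mathbf P_i\mathbf x_i$ is either zero or a value of $f_l$. It is therefore a linear functional of $f_l$. Let $\boldsymbol\mu_{c,l,\xi}$ be the vectors that Lemma 5 provides for this functional, extended by zero outside $\mathcal P$. The replies
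$$\mathbf y_{c,\xi}=\sum_l\boldsymbol\mu_{c,l,\xi}\,f_l(\alpha_l(\xi))$$
realize $\mathbf P_i$ and vanish on $\mathcal T$, which proves (C2). Condition (C3) is trivial for $D=0$. Equation (4) and Lemma 4 complete the proof. ∎

**Corollary 1.** *(Total traffic) Fix $K$ and let $p_i=p$ for all users. If $N\to\infty$ and $(N-T)/N\to\gamma\in[0,1]$, then*
$$\inf_{(\mathbf u,\mathbf v)\in\mathcal C}\ \frac1N\sum_i(u_i+v_i)\ \longrightarrow\ \min\{1,\ p/\gamma\},$$
*where $p/0=\infty$.*

*Proof.* Let $a=\max\{h-1,\lfloor\sqrt N\rfloor\}$ and $\eta=K(1-p)^a$. Then $a/N\to\gamma$ and $\eta\to0$. Let $\bar u$, $\bar v$ and $\bar\ell$ be the averages of $u_i$, $v_i$ and $\ell_i(u_i+2\eta)$. Averaging (6) over all sets of size $a$ gives $a\bar v\ge(N-a)\bar\ell$. The definition of $\ell_i$ gives $\bar u+2\eta\ge1-\bar\ell(1-p)/p$. Since $0\le\bar\ell\le p$,
$$\bar u+\bar v\ge1+\bar\ell\Big(\frac Na-\frac1p\Big)-2\eta\ge\min\Big\{1,\frac{pN}a\Big\}-2\eta.$$
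Ordinary SA achieves $u_i=1$ and $v_i=0$. For $\gamma>0$, apply Theorem 2 to the point $u_i=p$, $v_i=pT/(N-T)$ of $\mathcal R$. ∎

**Remark 1.** The error term in Theorem 1 decays exponentially in $N-T$, but the code of Theorem 2 converges slowly. The next result is the one suited to networks of moderate size.

**Theorem 3.** *(Finite networks with dropouts) Let $a,b\ge1$ be integers with $a+b\le N-T-D$. Suppose that $u_i\ge p_i$ and $v_i\ge0$ for all $i$, and that any $a$ of the $v_j$ sum to at least $\Lambda\triangleq\sum_i\ell_i(u_i)$. Then $(\mathbf u+1/b,\mathbf v)$ is achievable by two-round protocols that tolerate $D$ dropouts, with $\delta=0$ and without a dealer.*

*Proof.* Let $\omega_j=v_j/\Lambda$, or $\omega_j=1$ if $\Lambda=0$. Fix integers $\kappa,m\ge1$. Let $n_*$ be the $a$-th smallest of the numbers $\lceil\kappa\omega_j\rceil$, and put $n_j=\min\{\lceil\kappa\omega_j\rceil,n_*\}$. The $a$ smallest $n_j$ sum to at least $\kappa$, and the others equal $n_*\ge1$. With $s=bn_*$ and $\tau=Tn_*$, we get
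$$\sum_jn_j\ge\kappa+(N-a)n_*\ge\kappa+s+\tau+Dn_*. \tag{9}$$
Give user $j$ a set of $n_j$ points of $\mathbb F$, and fix further points $\beta_1,\dots,\beta_{\kappa+s}$, all distinct.

Take $L=ms\kappa$, and view each submodel as $m$ arrays of size $s\times\kappa$. Let $\mathcal L_i$ consist of $\lfloor m\,\ell_i(u_i)/p_i\rfloor$ arrays, so that (7) holds. For each array $x(\cdot,\cdot)$ in $\mathbf x$ and each row $c$, let $f_c$ have degree less than $\kappa$ and satisfy $f_c(\beta_{c+e})=x(c,e)$ for $e\in[\kappa]$. User $j$ downloads the values of all these polynomials at its points. This has rate at most $n_j\Lambda/\kappa\le v_j+\Lambda/\kappa$.

An element of $\mathcal Y$ consists of the values, at the users' points, of one polynomial $\psi$ of degree at most $\kappa+s+\tau-2$ for each submodel, array and column $e$. The decoder reads that column as $(\psi(\beta_{c+e}))_{c\in[s]}$. The reply of user $j$ has rate $n_j/s\le1/b$.

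Condition (C3) follows from (9). A coalition owns at most $\tau$ points, so interpolation gives (C1). For (C2), choose $\phi_{c,e}$ of degree less than $s+\tau$ that vanishes at the coalition's points and has $\phi_{c,e}(\beta_{c'+e})=\mathbb 1[c'=c]$ for $c'\in[s]$. For each array of $\mathbf x_i$, use $\psi=\sum_c\phi_{c,e}f_c$ in the place that $\mathbf P_i$ assigns to that array. Use $\psi=0$ elsewhere. This realizes $\mathbf P_i$ and vanishes on $\mathcal T$. Apply (4) and Lemma 4, and let $\kappa,m\to\infty$. ∎

**Remark 2.** Suppose the constraints defining $\mathcal R$ hold with sets of size $a=N-T-D-b$ in place of $h$. Since $\ell_j\le p_j$, Theorem 3 achieves those rates with at most $1/b$ extra upload and $p_j$ extra download for user $j$.

Our last result concerns *shuffling*, in which each user holds one message and the server must output the multiset of messages. The communication model is that of Section II, with arbitrary keys independent of the messages. A shuffle protocol has error $\delta$ if, for all inputs, it fails with probability at most $\delta$, and permuting the honest users' messages changes the adversary's view by at most $\delta$ in total variation. We measure traffic in units of one message.

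**Theorem 4.** *(Shuffling) Fix $N$ and $T\le N-2$. As the message length grows and $\delta\to0$, the average upload plus download per user in any shuffle protocol is at least*
$$\min\{\sqrt N,\ N/(N-T)\}-o(1).$$
*With a dealer and long messages, traffic at most $7N/(N-T)$ per user is achievable in two rounds with $\delta=0$.*

*Proof.* Take $K=N$ and $\mathcal K_i=\{\rho(i)\}$ for a uniform permutation $\rho$.

For the upper bound, run the protocol of Theorem 3 with $a=b=\lfloor h/2\rfloor$, $u_i=1/N$ and $v_i=1/a$. By Lemma 4, the adversary learns only the honest messages in a uniformly random order. Each user's traffic is $1+N/b+N/a\le7N/h$.

For the lower bound, let user $i$ submit $(\rho(i),W_i)$ to the shuffle. This message has length $L+O(1)$, and the output determines $\mathbf g_{agg}$. Given the conditioning in (1), the honest data take at most $N!$ values, and these differ by permutations of the honest messages. By (3), the left side of (1) tends to zero. Lemmas 1–3 therefore apply.

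Let $|\mathcal A|=a=\max\{h-1,\lfloor\sqrt N\rfloor\}$. Here $\pi(\theta)=1/(a+1)$ for every $\theta$. Lemma 3 gives $H(S\mid O)\ge(a+1)(L-J_i)-o(L)$, and Lemma 2 then gives
$$|X_i|\ge(a+1)L-aJ_i-o(L).$$
Sum over $i\notin\mathcal A$, apply Lemma 1, and average over $\mathcal A$. The average upload $\bar x$ and download $\bar y$ satisfy
$$\frac{\bar x-1}{a}+\frac{a\,\bar y}{N-a}\ge1-o(1).$$
Lemma 1 also gives $\bar x\ge1-o(1)$. Hence $\bar x+\bar y\ge\min\{a+1,N/a\}-o(1)$. Finally, $a+1\ge\sqrt N$ and $N/a\ge\min\{\sqrt N,N/h\}$. ∎

## VI. Numerical Comparison

We evaluate the rate formulas for the network of [1], which has $N=100$, $T=50$ and $D=10$. For a pair of sharded layers, its resource constraints give $K=16$ and $p_i=1,\frac14,\frac1{16}$ for $33$, $33$ and $34$ users, respectively. In Theorem 3 we take $u_i=p_i$, $a=24$, $b=16$ and equal downloads, so $\Lambda=10.375$.

The table gives the online rates of a user with $p_i=\frac1{16}$. Each protocol is configured for ten dropouts and evaluated when none occur.

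| Protocol | Upload | Download | Total |
|---|---|---|---|
| Padded full-model SA [3] | 1.025 | 0 | 1.025 |
| SESA [1] | 0.125 | 43.313 | 43.438 |
| Theorem 3 | 0.125 | 0.432 | 0.557 |

## VII. Conclusion

We characterized the online capacity region of secure submodel aggregation in large networks with a fixed number of submodels, a constant honest fraction, bounded downloads and no dropouts. Data sent without padding must be downloaded by every other group that could be the honest one, and neither extra rounds nor a dealer can avoid this cost. The exact region for a finite number of users or with dropouts remains open, as does the minimum offline cost of attaining these rates. For shuffling with $N-T=o(\sqrt N)$, our bounds $N^{3/2}$ and $O(N^2/(N-T))$ do not match.

## References

[1] H. U. Sami and B. Güler, "Secure submodel aggregation for resource-aware federated learning," in *IEEE ISIT*, 2024.

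[2] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *ACM CCS*, 2017.

[3] Y. Zhao and H. Sun, "Information theoretic secure aggregation with user dropouts," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.

[4] E. Diao, J. Ding, and V. Tarokh, "HeteroFL: Computation and communication efficient federated learning for heterogeneous clients," in *ICLR*, 2021.

[5] S. Alam, L. Liu, M. Yan, and M. Zhang, "FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction," in *NeurIPS*, 2022.

[6] H. U. Sami and B. Güler, "Secure gradient aggregation with sparsification for resource-limited federated learning," *IEEE Trans. Commun.*, vol. 72, no. 11, 2024.

[7] H. Tang, J. Zhu, and X. Tang, "Secure aggregation with top-K sparsification in decentralized federated learning," arXiv:2606.10780, 2026.

[8] L. Yi, J. Zhu, K. Wan, and X. Tang, "The capacity of information-theoretic secure aggregation in federated learning," arXiv:2606.07277, 2026.

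[9] J. Zhu, K. Wan, and G. Caire, "Fundamental limits of information-theoretic secure aggregation with user dropouts in federated learning," arXiv:2610.25743, 2026.

[10] H. Sun, "The capacity of interactive secure summation," arXiv:2610.29954, 2026.

[11] Z. Jia and S. A. Jafar, "X-secure T-private federated submodel learning with elastic dropout resilience," *IEEE Trans. Inf. Theory*, 2022.

[12] S. Vithana and S. Ulukus, "Private read update write (PRUW) in federated submodel learning (FSL): Communication efficient schemes with and without sparsification," *IEEE Trans. Inf. Theory*, 2024.

[13] I. Damgård, K. G. Larsen, and J. B. Nielsen, "Communication lower bounds for statistically secure MPC, with or without preprocessing," in *CRYPTO*, 2019.

[14] R. Eriguchi and K. Hiwatashi, "Lower bounds on the bottleneck complexity of secure multiparty computation," IACR ePrint 2025/990.

[15] H. Sun, "The capacity of anonymous communications," arXiv:1804.01497, 2018.

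[16] J. Gao, Y. Zhang, S. Zhong, and C. Dong, "Free linear online phase for secure multiparty shuffle," IACR ePrint 2024/1936.

[17] R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, and D. A. Karpuk, "Private information retrieval from coded databases with colluding servers," *SIAM J. Appl. Algebra Geom.*, vol. 1, 2017.

[18] V. Goyal, A. Polychroniadou, and Y. Song, "Sharing transformation and dishonest majority MPC with packed secret sharing," in *CRYPTO*, 2022.

[19] N. Shutty and M. Wootters, "Low-bandwidth recovery of linear functions of Reed-Solomon-encoded data," in *ITCS*, 2022, arXiv:2107.11847.

[20] A. Winter, "Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, vol. 347, 2016.
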